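\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{The best rate at which time delays generate\\ small standing waves in
reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalar reaction-diffusion equations with a linear feedback through finitely many
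time delays are studied near the zero state. The feedback is to generate a standing
wave of frequency $\omega$ in a non-constant Neumann eigenmode. For the linearized
equation, the supremum $\gamma^*$ of the spectral gap over all numbers of delays, all
delays and all weights is shown to be finite and is determined exactly. For the mode
with $k$ nodes on an interval, it lies between $\omega\sinh\frac{\pi}{4k}$ and
$\omega\tan\frac{\pi}{4k}$. For time-independent initial data that excite every
eigenspace, $\gamma^*$ bounds the decay rate of the tracking error in the limit of
small amplitudes. This bound is sharp for a suitable size of the target. On an
interval, as $k\to\infty$, no fixed number of delays gives a gap of order $1/k$,
whereas $7+\log_2\log_2k$ delays suffice.
\end{abstract}

\section{Introduction}\label{S1}

In this paper, we ask how fast a feedback with finitely many time delays can build up
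an oscillating spatial pattern. The question already arises for the heat equation
\[
\partial_ty-\partial_{xx}y=\sum_{i=1}^m\kappa_i\,y(x,t-s_i),\qquad x\in(0,\pi),
\]
with Neumann boundary conditions. Fix $\omega>0$ and $k\ge1$. Choose the delays
$s_i\ge0$ and the weights $\kappa_i\in\R$ so that $\cos(\omega t)\cos(kx)$ is a
solution and all characteristic roots other than $\pm\ii\omega$ have real part at most
$-\gamma<0$. We call $\gamma$ a gap of the feedback. Since $m$, the delays and the
weights are unrestricted, one might expect that every gap can be reached. We prove
instead that the supremum $\gamma_k^*$ of all gaps satisfies
\begin{equation}\label{E1.1}
\omega\sinh\frac{\pi}{4k}\le\gamma_k^*\le\omega\tan\frac{\pi}{4k}.
\end{equation}
Thus, whatever the feedback, some transient lasts for a number of periods
proportional to the number of nodes.

The question comes from the work of Casas, Mateos and Tr\"oltzsch \cite{CMT}, who
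optimize $m$ delays and weights in a semilinear parabolic equation so that the state
tracks a target. They prove differentiability with respect to the delays, derive
optimality conditions, and compute feedbacks for periodic patterns. They lower the
computed objective value by shifting the target in time, observing only on $(T/2,T)$,
and adding delays. We determine how far these measures can go when the target is a
standing wave of small amplitude.

On every bounded Lipschitz domain of dimension at most three, we find the exact
supremum $\gamma^*$ of the gap of the linearized equation. It is at most an absolute
constant times $\omega$. Next, let the initial function be independent of time and
have a component in every eigenspace. In the limit of small amplitudes, no feedback
keeps the error of the semilinear equation below $Me^{-\gamma t}$ on long intervals if
$\gamma>\gamma^*$. Here the feedback is unrestricted and may depend on the horizon and
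on the amplitude. For the linearized equation, with the delays and the total weight
bounded and $m$ free, the infimum of the functional on $(T/2,T)$ is at least
$e^{-(\gamma^*+o(1))T}$. For one size of the target, $\gamma^*$ cannot be lowered in
either statement. Finally, on an interval, the gaps available with a fixed $m$ are
$o(\gamma_k^*)$ as $k\to\infty$, while $7+\log_2\log_2k$ delays give a fixed fraction
of $\gamma_k^*$.

We make no claim about large amplitudes or about the tracking error for time-dependent
initial functions. In particular, the objective values computed in \cite{CMT} are not
covered.

Delayed feedback control goes back to Pyragas \cite{Pyr}. Feedback kernels were
optimized in \cite{NST}, where the observation on $(T/2,T)$ was proposed, and measures
were optimized in \cite{CMT2}. A second order analysis for optimal delays is given in
\cite{KuT}. These papers characterize and compute optimal feedbacks. We know of no
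earlier bound on the rate of pattern formation that is uniform in the number of delays.

The closest earlier work is in function theory and robust control. Tannenbaum
\cite{Tan} and Khargonekar and Tannenbaum \cite{KhT} treated the stabilization of a
family of plants by one controller as a problem about omitted values and the
hyperbolic metric. For finitely many plants this leads to the extremal problems of
Goldberg; see Blondel, Rupp and Shapiro \cite{BRS} and Bergweiler and Eremenko
\cite{BE}. We take from \cite{BE} the idea that extremal functions are covering maps
to which all competitors are subordinate. The estimates of hyperbolic lengths in
\cite[Section 2]{BE}, applied to two eigenvalues, would already give some bound
$C\omega$ for the gap. What we add is the exact value for the whole spectrum, its
realization by finitely many delays, the passage to the tracking error, and the
results on the number of delays.

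Section \ref{S2} introduces the problem and computes the best gap. The bounds for the
tracking error are derived in Section \ref{S3}. Section \ref{S4} treats intervals and
the number of delays, and closes with an estimate for general domains.

\section{Analysis of the characteristic equation}\label{S2}

A control is a pair $u=(s,\kappa)\in[0,\infty)^m\times\R^m$ with arbitrary
$m\in\mathbb N$. We write $|\kappa|_1=\sum_i|\kappa_i|$ and work under the following
assumptions.
\begin{itemize}
\item[(A1)] $\Omega\subset\R^d$, $d\le3$, is a bounded Lipschitz domain. The function
$R\in C^1(\R)$ satisfies $R(0)=0$ and $R'\ge C_R$ for some $C_R\in\R$. The distinct
Neumann eigenvalues $\mu_0<\mu_1<\dots$ of $-\Delta+R'(0)$ form the set $\Sp$.
\item[(A2)] $\phi\in C(\bar\Omega)$, and its orthogonal projection $\phi_j$ onto the
eigenspace of $\mu_j$ is nonzero for every $j\ge0$.
\item[(A3)] The target is $y_Q(x,t)=a\cos(\omega t)\phi_k(x)$ with $a>0$, $\omega>0$
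and $k\ge1$.
\end{itemize}
The cubic $R(y)=y(y-0.25)(y-1)$ of \cite{CMT} satisfies (A1). By Baire's theorem, (A2)
holds for a dense $G_\delta$ set of functions $\phi$.

For an amplitude $\delta>0$ put $R_\delta(y)=R(\delta y)/\delta$, and let
$R_0(y)=R'(0)y$. The state $y_{u,\delta}$ solves
\begin{equation}\label{E2.1}
\left\{\begin{array}{rcll}
\partial_ty-\Delta y+R_\delta(y)&=&\displaystyle\sum_{i=1}^m\kappa_i\,y(x,t-s_i)
&\text{in }\Omega\times(0,\infty),\\
\partial_ny&=&0&\text{on }\partial\Omega\times(0,\infty),\\
y(x,t)&=&\phi(x)&\text{for }t\le0.
\end{array}\right.
\end{equation}
A unique continuous weak solution exists by \cite[Theorem 2.2]{CMT2}. For $\delta>0$,
the function $\delta y_{u,\delta}$ is the state of \cite{CMT} with reaction term $R$
and initial function $\delta\phi$. The case $\delta=0$ is the linearized equation.
Given $T,b,\Lambda>0$, we consider
\[
(\mathrm P_\delta)\qquad
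\inf\int_{T/2}^T\!\int_\Omega\big(y_{u,\delta}(x,t)-y_Q(x,t-\varsigma)\big)^2dx\,dt,
\]
where the infimum runs over all shifts $\varsigma\in\R$, all $m$, and all controls
with $\max_is_i\le b$ and $|\kappa|_1\le\Lambda$.

The characteristic roots of the linearized equation are the points $z$ with
\[
f_u(z):=\sum_{i=1}^m\kappa_ie^{-s_iz}-z\in\Sp .
\]
Let $\Pi_\gamma=\{\re z>-\gamma\}$. For $\gamma>0$, we say that $u$ \emph{has gap}
$\gamma$ if $f_u(\ii\omega)=\mu_k$ and $\pm\ii\omega$ are the only roots in
$\Pi_\gamma$. Denote by $\F_\gamma$ the set of holomorphic $f:\Pi_\gamma\to\C$ with
\[
f\big((-\gamma,\infty)\big)\subset(-\infty,\mu_0),\qquad f(\ii\omega)=\mu_k,\qquad
f(z)\notin\Sp\ \text{ for }z\ne\pm\ii\omega .
\]
Since $f_u(z)\to-\infty$ along the positive real axis, $u$ has gap $\gamma$ if and
only if $f_u\in\F_\gamma$.

To define $\gamma^*$, we uniformize $X=\C\setminus\Sp$. Let $\Hp$ be the upper
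half-plane, $\D$ the unit disc, and $p:\Hp\to X$ a universal covering. Complex
conjugation is an isometry of the hyperbolic metric of $X$. Hence
$I_0=(-\infty,\mu_0)$ and $I_j=(\mu_{j-1},\mu_j)$, $j\ge1$, are complete geodesics.
The simply connected set $X\cap\{\im z\ge0\}$ lifts to a closed ideal polygon
$P\subset\Hp$ with one side $\ell_j$ over each $I_j$. Consecutive sides have a common
endpoint, because each $\mu_j$ is a cusp. We normalize $p$ so that $\ell_0$ is the
positive imaginary axis and $\ell_j$ is the semicircle over $[\xi_{j-1},\xi_j]$, where
$0=\xi_0<\xi_1=1<\xi_2<\dots$. Put
\begin{equation}\label{E2.2}
\rho_k=\frac\pi2\,
\frac{(\xi_k-\xi_{k-1})(\xi_{k+1}-\xi_k)}{\xi_k\,(\xi_{k+1}-\xi_{k-1})}
\in\Big(0,\frac\pi2\Big).
\end{equation}
For $0<\rho\le\pi/2$, let $K_\rho=\{e^{\ii\zeta}:\zeta\in\Hp,\ |\zeta|\le\rho\}$. Let
$\Phi_\rho$ be the harmonic measure of the arc $\D\cap\partial K_\rho$ in the Jordan
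domain $\D\setminus K_\rho$. Extended by $1$ to $K_\rho$, it is continuous and
superharmonic in $\D$. We define
\begin{equation}\label{E2.3}
\gamma^*=\gamma_k^*=\omega\tan\Big(\frac\pi2\,\Phi_{\rho_k}(0)\Big).
\end{equation}

\begin{theorem}\label{T2.1}
Assume (A1), $k\ge1$ and $\omega>0$. The set $\F_\gamma$ is nonempty if and only if
$\gamma\le\gamma^*$, and $\F_{\gamma^*}$ contains a function $F$ with
$F'(\ii\omega)\ne0$. Moreover,
\begin{equation}\label{E2.4}
\omega\sinh\rho_k\le\gamma^*\le\omega\tan\rho_k,
\end{equation}
and $\gamma^*\le C_0\,\omega$ with an absolute constant $C_0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the covering at $\mu_k$.} Write $\rho=\rho_k$ and replace $\tau\in\Hp$
by the coordinate
\[
\zeta=\rho\,\frac{\xi_k+\tau}{\xi_k-\tau}\in\Hp .
\]
Then $\ell_0$ becomes the semicircle $|\zeta|=\rho$. By \eqref{E2.2}, $\ell_k$ and
$\ell_{k+1}$ become vertical lines at distance $\pi$. The product of the reflections
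in these lines is a translation by $2\pi$, and it is the deck transformation of a
simple loop around $\mu_k$. Hence $p=q(e^{\ii\zeta})$, where $q$ is holomorphic in
$\D$, $q(0)=\mu_k$, $q'(0)\neq0$, and $q:\D\setminus\{0\}\to X$ is a covering.

We claim that every lift of $I_0$ to the $\zeta$-plane is a semicircle of radius at
most $\rho$. Take a point of height $h$ on a lift, and join it vertically to a point
of large height $H$. Project this segment to $X$, reflect the parts of the projection
that lie below the real axis, and lift the resulting path to $P$. This gives a path of
length $\log(H/h)$ that starts on $\ell_0$. It ends at height $H$, since for large $H$
the horizontal line is covered by the images of $P$ under the reflections generated by
its vertical sides. Any such path has length at least $\log(H/\rho)$, so $h\le\rho$.
Consequently, each component of $q^{-1}(I_0)$ lies in a rotated copy of $K_\rho$.

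\emph{Step 2: necessity.} Let $f\in\F_\gamma$ and $G_\gamma=\Pi_\gamma\cap\Hp$. The
fundamental group of $(G_\gamma\cup(-\gamma,\infty))\setminus\{\ii\omega\}$ is
generated by a small loop around $\ii\omega$. The local lift $q^{-1}\circ f$ near
$\ii\omega$ is single-valued on this loop. It therefore extends to a continuous map
$g:G_\gamma\cup(-\gamma,\infty)\to\D$, holomorphic in $G_\gamma$, with $f=q\circ g$
and $g(\ii\omega)=0$. By Step 1, $g$ maps $(-\gamma,\infty)$ into
$e^{\ii\alpha}K_\rho$ for some $\alpha\in\R$. Thus $\Phi_\rho(e^{-\ii\alpha}g)$ is
nonnegative and superharmonic in $G_\gamma$, and equals $1$ on $(-\gamma,\infty)$. It
dominates the harmonic measure of this half-line:
\begin{equation}\label{E2.5}
\Phi_\rho\big(e^{-\ii\alpha}g(z)\big)\ge\frac2\pi\arctan\frac{\re z+\gamma}{\im z},
\qquad z\in G_\gamma .
\end{equation}
At $z=\ii\omega$ this reads $\gamma\le\gamma^*$.

\emph{Step 3: sufficiency.} By \eqref{E2.3}, the harmonic measure of
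$(-\gamma^*,\infty)$ in $G_{\gamma^*}$ at $\ii\omega$ equals $\Phi_\rho(0)$. Hence
some conformal map $g$ of $G_{\gamma^*}$ onto $\D\setminus K_\rho$ sends $\ii\omega$
to $0$ and $(-\gamma^*,\infty)$ onto $\D\cap\partial K_\rho$. On this half-line
$F=q\circ g$ has values in $I_0$. Schwarz reflection extends $F$ to an element of
$\F_{\gamma^*}$, and $F'(\ii\omega)=q'(0)g'(\ii\omega)\ne0$.

\emph{Step 4: estimates.} The variable $v=\tan(\zeta/2)$ is a M\"obius function of
$e^{\ii\zeta}$ that maps $\D$ onto $\Hp$ and $0$ to $\ii$. The Taylor series give
$|\tan w|\le\tan|w|$ for $|w|<\pi/2$ and $|\arctan v|\le\operatorname{artanh}|v|$ for
$|v|<1$. So the image of $K_\rho$ contains the half-disc of radius $\tanh(\rho/2)$
about $0$ and is contained in that of radius $\tan(\rho/2)<1$. Seen from $\ii$, the
semicircle $|v|=r<1$ has harmonic measure $\frac4\pi\arctan r$. Since
$\tan(2\arctan r)=2r/(1-r^2)$, we obtain \eqref{E2.4}. Finally,
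$\Phi_\rho(0)\le\Phi_{\pi/2}(0)<1$ gives the constant $C_0$.
\end{proof}

Next, we approximate $F$ by characteristic functions. We call $f(0)$, $f(\ii\omega)$
and $f'(\ii\omega)$ the \emph{data} of $f$.

\begin{lemma}\label{L2.2}
Let $0<\gamma<\gamma_1$ and $f\in\F_{\gamma_1}$ with $f'(\ii\omega)\ne0$. Let $f_n$ be
holomorphic in $\Pi_{\gamma_1}$, real on the real axis, and locally uniformly
convergent to $f$. Suppose that, for some $r,\eta>0$ and all large $n$,
\begin{equation}\label{E2.6}
\dist(f_n(z),\Sp)\ge\eta\qquad\text{for }z\in\Pi_{\gamma_1},\ |z|\ge r.
\end{equation}
Then, for large $n$, there is a real linear combination $\chi_n$ of
$e^{-l\pi z/(2\omega)}$, $0\le l\le4$, such that $f_n+\chi_n$ lies in $\F_\gamma$ and
has the same data as $f$.
\end{lemma}

\begin{proof}
Hermite interpolation in the variable $e^{-\pi z/(2\omega)}$, with the simple node $1$
and the double nodes $\pm\ii$, gives a unique $\chi_n$ that restores the data. Its
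coefficients are real and tend to zero, so $\chi_n\to0$ uniformly on $\Pi_{\gamma_1}$.
By \eqref{E2.6}, the points of $\Pi_\gamma$ where $f_n+\chi_n\in\Sp$ stay in a compact
subset of $\Pi_{\gamma_1}$. They can accumulate only at $\pm\ii\omega$. In fixed
neighborhoods of these two points, $f_n+\chi_n$ is injective and close to $\mu_k$ for
large $n$. Hence $\pm\ii\omega$ are the only such points. On the real axis,
$f_n+\chi_n$ omits $\mu_0$ and takes the value $f(0)<\mu_0$, so it stays below $\mu_0$.
\end{proof}

\begin{lemma}\label{L2.3}
Let $f(z)=-Lz+\sum_{i=1}^m\kappa_ie^{-s_iz}$, with $L>0$, $s_i\ge0$ and
$\kappa_i\in\R$, belong to $\F_{\gamma_1}$ and satisfy $f'(\ii\omega)\ne0$. For
$0<\gamma<\gamma_1$ there is a control $u$ with gap $\gamma$ such that $f_u$ has the
same data as $f$. It uses the delays $s_i$, the delays $l\pi/(2\omega)$ with
$0\le l\le4$, and one more delay.
\end{lemma}

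\begin{proof}
We apply Lemma \ref{L2.2} to
\[
f_n(z)=-z-(L-1)\,n\,(1-e^{-z/n})+\sum_i\kappa_ie^{-s_iz}.
\]
Only \eqref{E2.6} needs a proof. On $\Pi_{\gamma_1}$ we have
$-f_n(z)=z\,\vartheta(z/n)+O(1)$, where $\vartheta(w)=1+(L-1)(1-e^{-w})/w$. Suppose
that \eqref{E2.6} fails for $\eta=1$ and every $r$. Then, along a subsequence, there
are $z_n\in\Pi_{\gamma_1}$ with $|z_n|\to\infty$, $z_n/|z_n|\to z_*$, $z_n/n\to w$ and
$z_*\vartheta(w)\in(-\infty,0]$. Here $\re z_*\ge0$, and either $\re w\ge0$ or
$w=\infty$. The limits $\vartheta(0)=L$ and $\vartheta(\infty)=1$ exclude $w=0$ and
$w=\infty$. Hence
\[
W:=w+(L-1)(1-e^{-w})\in(-\infty,0].
\]
If $L\ge1$, both summands have nonnegative real part, so both real parts vanish. Then
the second summand is zero and $W=w\notin\R$. If $L<1$, then $|\im W|\ge L|\im w|$, so
$w>0$ and $W\ge Lw>0$. Both cases are impossible.
\end{proof}

\begin{theorem}\label{T2.4}
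Assume (A1), $k\ge1$ and $\omega>0$. No control has a gap larger than $\gamma^*$. For
every $\gamma\in(0,\gamma^*)$ there is a control $u$ with gap $\gamma$ such that $f_u$
has the same data as $F$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{T2.1}. For the second, fix
$\gamma<\gamma_3<\gamma_2<\gamma_1<\gamma^*$. By Hermite interpolation there are real
numbers $c_l=O(\varepsilon)$ such that
\[
\psi(z)=\frac z{1+\varepsilon z}+\sum_{l=0}^4\frac{c_l}{(z+\gamma^*)^l}
\]
satisfies $\psi(0)=0$, $\psi(\ii\omega)=\ii\omega$ and $\psi'(\ii\omega)=1$. The first
term maps $\overline{\Pi}_{\gamma_1}\cup\{\infty\}$ onto the closed disc with diameter
$[-\gamma_1/(1-\varepsilon\gamma_1),1/\varepsilon]$. So $\psi$ maps this set into
$\Pi_{\gamma^*}$ for small $\varepsilon>0$. On this set, $\psi(z)=\ii\omega$ forces
$z=\ii\omega+O(\varepsilon)$, and then $z=\ii\omega$ because $\psi'$ is close to $1$
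there. Thus $F_1=F\circ\psi$ lies in $\F_{\gamma_1}$ and has the data of $F$.

The function $F_1$ is holomorphic on the Riemann sphere outside a compact subset of
$\{\re z<-\gamma_1\}$, and $F_1(\infty)<\mu_0$. Cauchy's formula, on a contour in
$\{\re z<-\gamma_1\}$ around this compact set, gives
\[
F_1(z)=F_1(\infty)+\int_0^\infty e^{-zt}
\Big(\frac1{2\pi\ii}\oint e^{wt}F_1(w)\,dw\Big)dt,\qquad z\in\Pi_{\gamma_1}.
\]
The functions $F_1(z)-z/n$ satisfy \eqref{E2.6}, since $F_1(\infty)<\mu_0$ and
$\re(-z/n)\le\gamma_1/n$. Lemma \ref{L2.2} therefore yields a function
\[
F_2(z)=-Lz+\int_{[0,\infty)}e^{-zt}\,d\nu(t)\quad\text{in }\F_{\gamma_2},
\]
where $L>0$ and $\nu$ is a real measure with $\int e^{\gamma_1t}d|\nu|<\infty$.

Replace $\nu$ by the measure with the mass $\nu([l/n,(l+1)/n))$ at $l/n$,
$0\le l<n^2$. The Laplace transforms converge locally uniformly and are uniformly
bounded on $\Pi_{\gamma_2}$. Because of the term $-Lz$, condition \eqref{E2.6} holds
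again. Lemma \ref{L2.2} gives an element of $\F_{\gamma_3}$ to which Lemma \ref{L2.3}
applies. The data are preserved in each step.
\end{proof}

\section{Analysis of the tracking error}\label{S3}

A bound on the gap does not by itself bound the error on a finite horizon. The
feedback may depend on $T$, and slow or unstable roots may be only weakly excited. We
show in this section that $\gamma^*$ remains the limit.

The maximum principle and Gronwall's lemma give
$|y_{u,\delta}|\le\|\phi\|_\infty e^{(|\kappa|_1+|C_R|)t}$. Also $R_\delta\to R_0$
uniformly on bounded sets. The same argument, applied to the difference of the states,
shows that for fixed $T$ and $\Lambda$
\begin{equation}\label{E3.1}
\lim_{\delta\to0}\ \sup_{u:\,|\kappa|_1\le\Lambda}
\|y_{u,\delta}-y_{u,0}\|_{L^\infty(\Omega\times(0,T))}=0 .
\end{equation}
We use the coefficients $w_j(t)=(y_{u,\delta}(t),\phi_j)_{L^2}/\|\phi_j\|_{L^2}^2$ and
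$v_j=w_j-1$, so that $v_j=0$ for $t\le0$. With $\sigma=\sum_i\kappa_i=f_u(0)$ and
$\mathcal L_jv=v'+\mu_jv-\sum_i\kappa_iv(\cdot-s_i)$, they satisfy
\begin{equation}\label{E3.2}
\mathcal L_jv_j=\sigma-\mu_j+r_j\quad\text{for }t>0,\qquad
r_j=\frac{\big((R_0-R_\delta)(y_{u,\delta}),\phi_j\big)_{L^2}}{\|\phi_j\|^2_{L^2}} .
\end{equation}
Under the Laplace transform, denoted by a hat, $\mathcal L_j$ acts as multiplication
by $\mu_j-f_u$. We set
\[
a^*=\frac{2(\mu_k-F(0))}{\omega|F'(\ii\omega)|},\qquad
\mathcal E_{\gamma,T}(u,\varsigma,\delta)=\sup_{\Omega\times(0,T)}
e^{\gamma t}\,|y_{u,\delta}(x,t)-y_Q(x,t-\varsigma)| .
\]

\begin{theorem}\label{T3.1}
Assume (A1)--(A3) with $a=a^*$, and let $0<\gamma<\gamma^*$. There are $u$,
$\varsigma$ and $M$ such that, for every $T$, we have
$\mathcal E_{\gamma,T}(u,\varsigma,\delta)\le M$ for all $\delta\ge0$ below a positive
threshold depending on $T$.
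\end{theorem}

\begin{proof}
By \eqref{E3.1}, it suffices to treat $\delta=0$, where $y_{u,0}=\sum_jw_j\phi_j$.
Take $u$ from Theorem \ref{T2.4} with a gap larger than $\gamma$. If
$\mu_j>\gamma+\sum_i|\kappa_i|e^{\gamma s_i}$, then $e^{\gamma t}|w_j|<2$. Indeed, this
function would have a negative derivative at the first time it reached $2$.

For the finitely many other $j$, we use the following standard fact on scalar retarded
equations \cite[Chapter 7]{HVL}. If no root lies on $\re z=-\gamma$, then $w_j(t)$
differs by $O(e^{-\gamma t})$ from the sum of the residues of $e^{zt}\hat w_j(z)$ at
the roots in $\Pi_\gamma$. By \eqref{E3.2},
\[
\hat w_j(z)=\frac{f_u(z)-f_u(0)}{z\,(f_u(z)-\mu_j)} .
\]
The sum is empty for $j\ne k$. For $j=k$, the residues of $\hat w_k$ at $\pm\ii\omega$
are conjugate and have modulus $a^*/2$. So the sum equals $a^*\cos\omega(t-\varsigma)$
for some $\varsigma$.

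Hence $e=y_{u,0}-y_Q(\cdot,\cdot-\varsigma)$ is $O(e^{-\gamma t})$ in $L^2(\Omega)$.
It solves the linear delay equation, because $f_u(\ii\omega)=\mu_k$. Therefore
$\partial_te-\Delta e+(\gamma+1)e$ is also $O(e^{-\gamma t})$ in $L^2(\Omega)$. The
Neumann heat semigroup is contractive in $L^\infty$, and its norm from $L^2$ to
$L^\infty$ is at most $C(1+t^{-d/4})$; see \cite[Section 2.4]{Dav}. Since $d\le3$,
Duhamel's formula gives $\|e(t)\|_\infty=O(e^{-\gamma t})$.
\end{proof}

The next theorem is the converse. It places no restriction on the control.

\begin{theorem}\label{T3.2}
Assume (A1)--(A3), and let $\gamma>\gamma^*$ and $M>0$. There are $T>0$ and
$\delta_0>0$ such that $\mathcal E_{\gamma,T}(u,\varsigma,\delta)>M$ for all controls
$u$, all shifts $\varsigma$ and all $\delta\in[0,\delta_0]$.
\end{theorem}

\begin{proof}
Otherwise there are $u_n$, $\varsigma_n\in[0,2\pi/\omega]$ and $\delta_n\to0$ with
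$\mathcal E_{\gamma,n}(u_n,\varsigma_n,\delta_n)\le M$. We shall construct an element
of $\F_\gamma$, in contradiction to Theorem \ref{T2.1}. The states are uniformly
bounded on $\Omega\times(0,n)$. So, for each $j$, the functions $v_{j,n}$ are
uniformly bounded on $(0,n)$, and $\|r_{j,n}\|_{L^\infty(0,n)}\to0$.

\emph{Step 1: elimination of the feedback.} The operator $\mathcal L_j-\mu_j$ does not
depend on $j$ and commutes with convolution. Hence
$v_l*(\mathcal L_j-\mu_j)v_j=v_j*(\mathcal L_l-\mu_l)v_l$. By \eqref{E3.2}, with the
index $n$ omitted,
\[
(\sigma-\mu_j)\,1*v_l-(\sigma-\mu_l)\,1*v_j-(\mu_j-\mu_l)\,v_l*v_j=v_j*r_l-v_l*r_j
\quad\text{on }(0,n).
\]
Redefine $v_{j,n}$ as zero for $t>n$. The left-hand side is then bounded by $o(1)\,t$
for $t\le n$, and by $C(1+|\sigma_n|)\,t$ for $t>n$. Multiply it by $z^2e^{-zt}$ and
integrate. For $V_{j,n}(z)=z\hat v_{j,n}(z)$ we obtain
\begin{equation}\label{E3.3}
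(\sigma_n-\mu_j)V_{l,n}-(\sigma_n-\mu_l)V_{j,n}-(\mu_j-\mu_l)V_{l,n}V_{j,n}
=o(1+|\sigma_n|),
\end{equation}
uniformly for real $z\ge1$.

\emph{Step 2: passage to the limit.} Along a subsequence, $\varsigma_n\to\varsigma$,
and each $v_{j,n}+1$ converges weakly$^*$ in $L^\infty(0,\infty)$ to some $w_j$. We
have $w_j=O(e^{-\gamma t})$ for $j\ne k$, and
$w_k=a\cos\omega(t-\varsigma)+O(e^{-\gamma t})$. Thus $V_{j,n}\to V_j:=z\hat w_j-1$
pointwise on $[1,\infty)$. For $j\ne k$, $V_j$ is holomorphic in $\Pi_\gamma$. The
function $V_k$ is meromorphic there, with poles exactly at $\pm\ii\omega$. All these
functions satisfy $V_j(0)=-1$.

If $|\sigma_n|\to\infty$ along a subsequence, \eqref{E3.3} gives $V_0=V_k$, which is
false. So we may assume $\sigma_n\to\sigma\in\R$. Then \eqref{E3.3} shows that the
meromorphic function
\begin{equation}\label{E3.4}
f=\mu_j+\frac{\mu_j-\sigma}{V_j}
\end{equation}
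does not depend on $j$. If $\sigma=\mu_j$, then $f\equiv\mu_j$ and $V_l\equiv-1$ for
all $l\ne j$, which is possible only for $j=k$. In particular, $\sigma\ne\mu_0$.

\emph{Step 3: the sign on the real axis.} Let $\mu_l>\max\{\sigma,\mu_0\}$. By
\eqref{E3.3},
\[
\Big(1+\frac{\mu_0-\mu_l}{\mu_0-\sigma_n}V_{0,n}\Big)
\Big(1+\frac{\mu_l-\mu_0}{\mu_l-\sigma_n}V_{l,n}\Big)\to1
\quad\text{uniformly on }[1,\infty).
\]
So the first factor has no zero on $[1,\infty)$ for large $n$. It tends to $1$ as
$z\to\infty$, because $v_{0,n}$ is continuous and vanishes at $t=0$. It is therefore
positive. Letting $n\to\infty$ and then $l\to\infty$, we find
$V_0/(\mu_0-\sigma)\le0$ on $[1,\infty)$. Hence $f(z)<\mu_0$ for all $z\ge1$ with
$V_0(z)\ne0$. This excludes $f\equiv\mu_k$, and so $\sigma\notin\Sp$.

By \eqref{E3.4}, $f$ now takes the value $\mu_j$ exactly at the poles of $V_j$. It has
no pole, since near a pole it would take all large values $\mu_j$. On
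$(-\gamma,\infty)$ it is real and omits $\mu_0$, so it stays below $\mu_0$. Thus
$f\in\F_\gamma$.
\end{proof}

The functional of $(\mathrm P_\delta)$ does not see the state before $T/2$. To treat
it, we need an estimate on a single time window.

\begin{theorem}\label{T3.3}
Assume (A1)--(A3), and let $\gamma>\gamma^*$. There is $c>0$ such that
\[
\int_{t_0}^{t_0+b+1}\!\!\int_\Omega\big(y_{u,0}(x,t)-y_Q(x,t-\varsigma)\big)^2dx\,dt
\ \ge\ \frac{c\,e^{-2\gamma(t_0+b)}}{(1+|\kappa|_1)^2}
\]
for all $t_0\ge1$, $b\ge0$, $\varsigma\in\R$ and all controls with $\max_is_i\le b$.
\end{theorem}

\begin{proof}
Let $\varepsilon^2$ be the left-hand side. If the claim fails, there is a sequence of
choices of $t_0,b,\varsigma,u$ along which
\[
\eta:=(1+|\kappa|_1)\,\varepsilon\,e^{\gamma(t_0+b)}\to0 .
\]
We omit its index. Put $e_j=w_j$ for $j\ne k$, and $e_k=w_k-a\cos\omega(t-\varsigma)$.
Then $\|e_j\|_{L^2(t_0,t_0+b+1)}\le C_j\varepsilon$. For $t>0$ we have
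$\mathcal L_je_j=0$ if $j\ne k$, and
\[
\mathcal L_ke_k=a\re\big[(f_u(\ii\omega)-\mu_k)\,e^{\ii\omega(t-\varsigma)}\big].
\]
Test this identity with its right-hand side, multiplied by the translate of a fixed
nonnegative bump function to $(t_0+b,t_0+b+1)$. One integration by parts gives
\begin{equation}\label{E3.5}
|f_u(\ii\omega)-\mu_k|\le C(1+|\kappa|_1)\,\varepsilon .
\end{equation}

\emph{Step 1: truncation.} Let $V_j(z)$ be $z$ times the Laplace transform of the
bounded function $v_j-e_j\mathbf 1_{(t_0,\infty)}$. It extends holomorphically to $\C$
for $j\ne k$, and to $\C\setminus\{\pm\ii\omega\}$ for $j=k$. In all cases
$V_j(0)=-1$. By \eqref{E3.2},
\begin{equation}\label{E3.6}
(f_u-\mu_j)V_j=\mu_j-f_u(0)+zE_j,
\end{equation}
where $E_j$ is the Laplace transform of $\mathcal L_j(e_j\mathbf 1_{(t_0,\infty)})$.
Choose $t'\in(t_0+b,t_0+b+1)$, depending on $j$, with $|e_j(t')|\le C_j\varepsilon$.
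Then
\begin{align*}
E_j(z)={}&e^{-zt'}e_j(t')+(z+\mu_j)\int_{t_0}^{t'}e^{-zt}e_j(t)\,dt\\
&-\sum_i\kappa_i\int_{t_0+s_i}^{t'}e^{-zt}e_j(t-s_i)\,dt
+\int_{t'}^\infty e^{-zt}\mathcal L_je_j\,dt .
\end{align*}
For $z\in\Pi_\gamma$ and $t\ge1$ we have $|e^{-zt}|\le e^{\gamma t}e^{-\re z}$. So the
first three terms are bounded by $C_j\eta\,(1+|z|)e^{-\re z}$. The last term vanishes
for $j\ne k$. For $j=k$, its meromorphic continuation is bounded by
$C\eta\,e^{-\re z}/\dist(z,\{\pm\ii\omega\})$, thanks to \eqref{E3.5}. Hence, for
$j\ne k$, $zE_j\to0$ locally uniformly in $\Pi_\gamma$ and uniformly on
$(-\gamma,\infty)$. Also $zE_k\to0$ locally uniformly in
$\Pi_\gamma\setminus\{\pm\ii\omega\}$.

\emph{Step 2: passage to the limit.} We may assume
$f_u(0)\to\sigma\in[-\infty,\infty]$. Let $j\ne k$ and $\mu_j\ne\sigma$. By
\eqref{E3.6}, $f_u$ eventually omits $\mu_j$ on $(-\gamma,\infty)$ and on any given
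compact subset of $\Pi_\gamma$. By Montel's theorem and \eqref{E3.5}, a subsequence
converges locally uniformly to a holomorphic $f$ with $f(\ii\omega)=\mu_k$. In
particular, $\sigma=f(0)$ is finite.

If $\sigma\ne\mu_0$, then eventually $f_u<\mu_0$ on $(-\gamma,\infty)$, because $f_u$
omits $\mu_0$ there and tends to $-\infty$. In this case $f\le\mu_0$ on
$(-\gamma,\infty)$. So $f(0)\le\mu_0<\mu_k$ in every case, and $f$ is not constant.

Now \eqref{E3.6} gives $V_j\to(\mu_j-\sigma)/(f-\mu_j)$ locally uniformly outside a
discrete set. By the maximum principle, $V_j$ converges locally uniformly in
$\Pi_\gamma$ for $j\ne k$, and in $\Pi_\gamma\setminus\{\pm\ii\omega\}$ for $j=k$. The
limit is holomorphic there and equals $-1$ at $0$. Hence $\sigma\ne\mu_j$, and $f$
omits $\mu_j$ on that set. Since $\sigma\ne\mu_0$, we also get $f<\mu_0$ on
$(-\gamma,\infty)$. Thus $f\in\F_\gamma$, which contradicts Theorem \ref{T2.1}.
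\end{proof}

\begin{theorem}\label{T3.4}
Assume (A1)--(A3). For every $\gamma>\gamma^*$ there is $c>0$ such that
\[
\lim_{\delta\to0}\inf(\mathrm P_\delta)=\inf(\mathrm P_0)
\ge c\,(1+\Lambda)^{-2}e^{-\gamma(T+2b)}
\]
for all $b,\Lambda>0$ and $T\ge2b+2$. If $a=a^*$, then
\[
\sup_{b,\Lambda>0}\ \limsup_{T\to\infty}\Big(-\frac1T\log\inf(\mathrm P_0)\Big)=\gamma^* .
\]
\end{theorem}

\begin{proof}
The first claim follows from \eqref{E3.1} and Theorem \ref{T3.3} with $t_0=T/2$. It
shows that the supremum is at most $\gamma^*$. For $\gamma<\gamma^*$, the control of
Theorem \ref{T3.1} is admissible when $b$ and $\Lambda$ are large. Its objective value
for $\delta=0$ is $O(e^{-\gamma T})$.
\end{proof}

\begin{remark}
The constants $T$, $\delta_0$ and $c$ in Theorems \ref{T3.2}--\ref{T3.4} come from
compactness arguments and are not explicit. Some condition on the initial function is
needed for the lower bounds. If it equals the target and $f_u(\ii\omega)=\mu_k$, the
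error of the linear equation is zero.
\end{remark}

\section{Examples}\label{S4}

We first evaluate $\gamma_k^*$ on an interval, where the polygon $P$ is explicit.

\begin{example}\label{Ex4.1}
Let $\Omega$ be an interval. An increasing affine map sends $\Sp$ to $\{j^2:j\ge0\}$
and leaves the $\xi_j$ unchanged. Map the ideal triangle with vertices $0,1,\infty$
conformally onto the half-strip $\{0<\re w<1,\ \im w>0\}$, keeping the vertices fixed.
By reflection, this map extends to a universal covering $p_*:\Hp\to\C\setminus\Z$, and
$p_*(\tau+1)=p_*(\tau)+1$. Since $w\mapsto w^2$ is a covering of $X$ by
$\C\setminus\Z$, we have $p=p_*^2$. Therefore
\[
\xi_j=j,\qquad\rho_k=\frac\pi{4k},
\]
and \eqref{E2.4} becomes \eqref{E1.1}. The value $\gamma_k^*$ depends neither on the
length of the interval nor on $R$.

The parabolic examples of \cite{CMT} have $\omega=1$. For this frequency,
$0.402<\gamma_2^*<0.415$ and $\gamma_{20}^*<0.0393$. For a wave with twenty nodes,
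every feedback thus leaves another mode of the linearized equation that keeps more
than $78\%$ of its amplitude over one period.
\end{example}

\paragraph*{The number of delays}
The number of delays in Theorem \ref{T2.4} is not controlled, whereas it is fixed in
\cite{CMT}. Let $\gamma_{k,m}$ be the supremum of the gaps of controls with at most
$m$ delays, and let it be zero if there is no gap. In the next two proofs we rescale
$z$ and apply the affine map of Example \ref{Ex4.1} to $f$, so that $\omega=1$ and
$\Sp=\{j^2\}$. This multiplies the term $-z$ of $f_u$ by a positive number, rescales
the delays and weights, and adds a constant.

\begin{theorem}\label{T4.2}
Let $\Omega$ be an interval and fix $\omega$. For every $m$, we have
$\gamma_{k,m}/\gamma_k^*\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Otherwise, by \eqref{E1.1}, there are $c>0$ and, for infinitely many $k$, functions
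$f_k\in\F_{c/k}$ with $m$ delays. Put
\[
h_k(\zeta)=\frac{f_k(\ii+\zeta/k)-k^2}{2k},\qquad\zeta\in\Pi_c .
\]
Then $h_k(0)=0$. Apart from $\zeta=0$ and $\zeta=-2\ii k$, the function $h_k$ omits
all values $n+n^2/(2k)$, $n\in\Z$. By Montel's theorem, a subsequence converges
locally uniformly in $\Pi_c$ to some $h$.

\emph{Step 1: $h$ is not constant.} By \eqref{E2.3} and \eqref{E2.4},
$\Phi_{\rho_k}(0)\le1/(2k)$. Harnack's inequality in $|w|<e^{-\rho_k}$ gives
$\Phi_{\rho_k}\le(3/2+o(1))/k$ on $|w|\le1/2$. At $z=\ii+3/k$, the right-hand side of
\eqref{E2.5} is at least $(6/\pi+o(1))/k$, which is larger. So the lift $g$ of $f_k$
has modulus $1/2$ somewhere on $[\ii,\ii+3/k]$. From $p_*(\tau)=k+p_*(\tau-k)$ we get
\[
q(w)=\big(k+q_*(e^{\ii\rho_k}w)\big)^2,\qquad\text{where }
q_*\big(e^{-\ii\pi/(2\tau)}\big)=p_*(\tau).
\]
The function $q_*$ is independent of $k$ and has no zero in $\D\setminus\{0\}$. Hence
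$\max_{[0,3]}|h_k|$ stays away from zero, and $h$ is not constant. By Hurwitz's
theorem,
\begin{equation}\label{E4.1}
h(0)=0,\qquad h(\zeta)\notin\Z\quad\text{for }\zeta\in\Pi_c\setminus\{0\}.
\end{equation}

\emph{Step 2: the form of $h$.} With $\tau_i=s_i/k$, the function $h_k$ is annihilated
by $\partial_\zeta^2\prod_{i=1}^m\frac{\partial_\zeta+\tau_i}{1+\tau_i}$. Along a
subsequence, each $\tau_i$ converges in $[0,\infty]$. Factors with $\tau_i\to\infty$
tend to the identity. Passing to the limit, we find
\[
h(\zeta)=\sum_{l=0}^N\zeta^lA_l(\zeta),\qquad A_N\not\equiv0,
\]
where each $A_l$ is a finite linear combination of functions $e^{-\tau\zeta}$ with
$\tau\ge0$. By Dirichlet's approximation theorem, there are $\theta_n\to\infty$ with
$e^{-\ii\tau\theta_n}\to1$ for all these $\tau$.

\emph{Step 3: contradiction.} Suppose that $N\ge1$, and let $\beta$ be the constant
term of $A_N$. Locally uniformly,
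\[
\theta_n^{-N}h(\zeta+\ii\theta_n)\to\ii^NA_N(\zeta)\ \text{ in }\Pi_c,\qquad
n^{-N}h(n\zeta)\to\beta\zeta^N\ \text{ in }\Pi_0 .
\]
Every real number is a limit of integer multiples of $\theta_n^{-N}$, and also of
$n^{-N}$. By \eqref{E4.1} and Hurwitz's theorem, each of the two limit functions is
therefore constant or takes no real value.

If $A_N$ is not constant, then $\im(\ii^NA_N)$ is a trigonometric sum without zeros on
the imaginary axis. Its mean value $\im(\ii^N\beta)$ is then nonzero. So $\beta\ne0$,
whether or not $A_N$ is constant. Since $\beta\zeta^N$ takes no real value in $\Pi_0$,
we get $N=1$ and $\beta\in\ii\R$. Then $\im(\ii\beta)=0$, so $A_1$ is constant.

Including the case $N=0$, we have shown that $h(\zeta)=\ii\alpha\zeta+A_0(\zeta)$ with
$\alpha\in\R$. Choose the $\theta_n$ so that, in addition, $\alpha\theta_n-M_n\to0$
for some integers $M_n$. Then $h(\zeta+\ii\theta_n)+M_n\to h(\zeta)$. By Hurwitz's
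theorem, $h$ takes the value $-M_n$ near $\ii\theta_n$. This contradicts \eqref{E4.1}.
\end{proof}

On the other hand, very few delays give the optimal order. We add Pyragas terms, which
vanish on the target, with delays on doubly exponentially separated scales.

\begin{theorem}\label{T4.3}
Let $\Omega$ be an interval. There is $c>0$ such that, for all large $k$, some control
with at most $7+\log_2\log_2k$ delays has gap $c\,\omega/k$.
\end{theorem}

\begin{proof}
\emph{Step 1: a function that touches a ray.} Let
\[
B(z)=z+e^{-\pi z/2}-\tfrac1\pi e^{-\pi z},\qquad \mathcal H=(-\infty,\tfrac12].
\]
Then $B(\ii)=1/\pi$ and $B'(\ii)=\ii\pi/2$. The function $I(\theta)=\im B(\ii\theta)$
satisfies
\[
I(0)=I(1)=0,\qquad
I'(\theta)=\cos\tfrac{\pi\theta}2\,\big(2\cos\tfrac{\pi\theta}2-\tfrac\pi2\big),\qquad
I''(1)=\tfrac{\pi^2}4 .
\]
So $I$ first increases and then decreases on $[0,1]$, and it increases on $[1,3]$.
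Also $I(\theta)\ge\theta-2$. Hence $I>0$ on $(0,\infty)\setminus\{1\}$. The harmonic
function $\im B$ is bounded below in the open first quadrant, so it is positive there
by the minimum principle. On the real axis, $B'=1-\frac\pi2w+w^2>0$ with
$w=e^{-\pi z/2}$, and $B(0)>1/2$. Thus $\ii$ is the only point of the closed first
quadrant with $B\in\mathcal H$.

Fix $r\in(0,1)$ so that $|B'-\ii\pi/2|\le1/8$ for $|z-\ii|\le r$, and
$I(1+\theta)\ge\theta^2$ for $|\theta|\le r$. Since $B(z)-z$ is bounded on $\Pi_1$,
there is $\eta_0>0$ with
\begin{equation}\label{E4.2}
\dist(B(z),\mathcal H)\ge\eta_0\qquad
\text{if }\re z\ge-\eta_0,\ \im z\ge0,\ |z-\ii|\ge r .
\end{equation}

\emph{Step 2: the Pyragas terms.} Put $N_l=2^{2^l+l}$, so that $N_0=2$ and
$N_l=2^{2-l}N_{l-1}^2$. For $k>4$, let $n$ be the first index with $N_n\ge\sqrt k$.
Then $1\le n\le\log_2\log_2k$ and $N_n<2k$. The numbers $t_l=2\pi\lceil k/N_l\rceil$,
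$0\le l\le n$, satisfy $2\pi k/N_l\le t_l\le6\pi k/N_l$. Define
\[
S(z)=\sum_{l=0}^n2^{-l}\,\frac{1-e^{-t_lz}}{t_l},\qquad
B_k=B+\eta\,e^{-3\pi z/2}S,\qquad f=k^2\,\frac{1/2-B_k}{1/2-1/\pi}.
\]
The constants $\eta>0$ and then $c_0\in(0,1/20]$ will be chosen small, independently
of $k$. We have $S(z+\ii)=S(z)$, hence $f(\ii)=k^2$. We claim that $f\in\F_{c_0/k}$ for
large $k$. By symmetry, it suffices to consider $\im z\ge0$. Notice that
$f\in[0,\infty)$ if and only if $B_k\in\mathcal H$.

In $\Pi_{c_0/k}$ we have $|e^{-t_lz}|\le2$, so $|S|\le1$ and $|S'|\le4$. For small
$\eta$, \eqref{E4.2} gives $B_k\notin\mathcal H$ when $|z-\ii|\ge r$. In particular,
$f<0$ on the real axis. Moreover, $|B_k'-\ii\pi/2|\le1/4$ on the convex set
$U=\Pi_{c_0/k}\cap\{|z-\ii|\le r\}$. Therefore
\begin{equation}\label{E4.3}
1\le\im B_k'\le|B_k'|\le2\qquad\text{in }U .
\end{equation}

\emph{Step 3: the set $U$.} For $|\theta|\le r$ and small $\eta$, the bound
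$|S(\ii\theta)|\le4|\theta|$ and the identity $e^{-3\pi\ii/2}=\ii$ give
\begin{equation}\label{E4.4}
\im B_k(\ii+\ii\theta)\ge\frac{\theta^2}2
+\eta\sum_{l=0}^n2^{-l}\,\frac{1-\cos t_l\theta}{t_l}\ge0 .
\end{equation}
If $|\theta|\le N_l/(6k)$, then $|t_l\theta|\le\pi$, and the $l$-th term of the sum is
at least $2^{-l}k\theta^2/N_l$. This yields the following bounds.
\begin{itemize}
\item For $1/(20k)\le|\theta|\le N_0/(6k)$, the term $l=0$ is at least $1/(800k)$.
\item For $N_{l-1}/(6k)\le|\theta|\le N_l/(6k)$, the $l$-th term is at least $1/(144k)$.
\item For $|\theta|\ge N_n/(6k)$, we have $\theta^2\ge1/(36k)$.
\end{itemize}
So the left-hand side of \eqref{E4.4} is at least $\eta/(800k)$ for
$1/(20k)\le|\theta|\le r$. Take $c_0<\eta/1600$. By \eqref{E4.3}, $\im B_k>0$ at every
$z=\ii+\alpha+\ii\theta\in U$ with $\alpha>0$ or $|\theta|\ge1/(20k)$. The other points
$z\ne\ii$ of $U$ satisfy $|z-\ii|\le1/(10k)$. There \eqref{E4.3} gives
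\[
0<|f(z)-k^2|\le12k^2|z-\ii|<2k-1,
\]
so $f(z)$ is not the square of an integer. This proves the claim, and $f'(\ii)\ne0$.

Finally, we undo the normalization and apply Lemma \ref{L2.3}, with $c=c_0/2$. The
control uses the five delays $l\pi/(2\omega)$, the $n+1$ delays $(3\pi/2+t_l)/\omega$,
and one more.
\end{proof}

We do not know whether the order $\log\log k$ is necessary.

\paragraph*{General domains}
In general, the vertices $\xi_j$ are not explicit. The decay in \eqref{E1.1} persists
in a summed form.

\begin{theorem}\label{T4.4}
Under (A1), there is a constant $C$ such that, for all $n\ge1$ and $\omega>0$,
\[
\sum_{k=1}^n\arctan\frac{\gamma_k^*}\omega\le\frac\pi8\log(\mu_{n+1}-\mu_0)+C .
\]
For intervals, the factor $\pi/8$ cannot be lowered.
\end{theorem}

\begin{proof}
By \eqref{E2.4}, the $k$-th term is at most $\rho_k$. For $k\ge2$, put
$\alpha=\log(\xi_k/\xi_{k-1})$ and $\beta=\log(\xi_{k+1}/\xi_k)$. Then \eqref{E2.2}
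gives
\[
\frac\pi{2\rho_k}=\frac12\Big(\coth\frac\alpha2+\coth\frac\beta2\Big)
\ge\frac1\alpha+\frac1\beta\ge\frac4{\alpha+\beta}.
\]
Summing, we get $\sum_{k=2}^n\rho_k\le\frac\pi4\log\xi_{n+1}$. It remains to show that
$\xi_n\le C\theta_n$ for large $n$, where $\theta_n=\sqrt{\mu_n-\mu_0}$.

The map $\psi(w)=(p|_P)^{-1}(\mu_0+w^2)$ is defined on the first quadrant and preserves
the positive imaginary axis. By reflection it extends to a holomorphic self-map of
$\Hp$. The Schwarz--Pick lemma gives $|\psi(\ii\theta)|\le|\psi(\ii)|\,\theta$ for
$\theta\ge1$.

Let $H$ be twice the harmonic measure of $\R\setminus[-\xi_n,\xi_n]$ in $\Hp$. Then
$H\ge1$ for $|\tau|\ge\xi_n$. This set contains the sides $\ell_j$, $j>n$, and their
mirror images. So the bounded positive harmonic function $H\circ\psi$ has boundary
values at least $1$ almost everywhere on $\R\setminus[-\theta_n,\theta_n]$. Hence
\[
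\frac12\le H(\psi(\ii\theta_n))=\frac4\pi\arctan\frac{|\psi(\ii\theta_n)|}{\xi_n}
\le\frac{4\,|\psi(\ii)|\,\theta_n}{\pi\,\xi_n}
\]
whenever $\theta_n\ge1$. The last claim of the theorem follows from \eqref{E1.1}.
\end{proof}

\end{document}
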